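# Strongly polynomial algorithms for distributionally robust total flow time minimization with independent jobs and $\ell_p$ norm regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scheduling of $n$ jobs with uncertain processing times on identical parallel machines, where the objective is the expected total flow time plus an $\ell_p$ norm regularization term. For independent jobs, Novak, Gnatowski and Sucha gave a pseudopolynomial algorithm. We prove that for independent jobs and every fixed integer $p\ge2$ the problem is solvable in strongly polynomial time. With $O(n^4\log n)$ arithmetic operations we compute at most $\binom n2+1$ schedules that include an optimum for every weight of the regularization term. For a single machine, this number of schedules is exactly tight. For integer data bounded by $U$, $O(n^3\log n\log(nU))$ operations suffice. For $p=2$, we extend the algorithm to jobs that share a random multiplicative factor, and we locate the exact threshold beyond which this extension is NP-hard. Finally, for general covariance matrices the problem is strongly NP-hard for every $p\ge1$, which settles the open case $p=1$.

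**Keywords:** scheduling, distributionally robust optimization, total flow time, parametric assignment, computational complexity

## 1. Introduction

A schedule with a small expected flow time may be unreliable when processing times fluctuate. Distributionally robust optimization addresses this by minimizing the worst expectation over a set of distributions. For total flow time and a moment-based ambiguity set, Chang et al. [6] reduced this task to minimizing the mean plus a multiple of the standard deviation. Novak et al. [14] viewed the second term as an $\ell_2$ regularizer and asked how the choice of the norm affects the complexity. Their main result [14, Proposition 1] is a pseudopolynomial algorithm for independent jobs and any fixed integer $p$. They obtained polynomial time for $p=1$, and for a different objective in which the norm is raised to the $p$-th power. We show that neither modification is needed.

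### 1.1. Problem statement

There are $n$ jobs and $m$ identical machines. A schedule is a vector $\boldsymbol\pi$, where the *position* $\pi_j=l$ means that job $j$ is the $l$-th from the end on its machine. Put $K=\lceil n/m\rceil$, $m_l=m$ for $l<K$, and $m_K=n-m(K-1)$. As in [6, 14], the feasible set $\boldsymbol\Pi$ consists of the vectors that use each position $l\in\{1,\dots,K\}$ exactly $m_l$ times. Given means $\boldsymbol\mu\ge\mathbf0$, a covariance matrix $\boldsymbol\Sigma$ and a weight $\gamma\ge0$, the problem is

$$
\text{DR-PTFT}(\ell_p)\equiv\min_{\boldsymbol\pi\in\boldsymbol\Pi}\ \boldsymbol\mu^\intercal\boldsymbol\pi+\gamma\,\|\boldsymbol\Sigma^{1/2}\boldsymbol\pi\|_p . \tag{1.1}
$$

Jobs are *independent* if $\boldsymbol\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. In that case the input consists of the rational numbers $\mu_j$, $s_j=\sigma_j^p$ and $\gamma$.

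### 1.2. Contributions and paper organization

The contributions of this paper are:

1. for independent jobs and fixed integer $p\ge2$, we solve (1.1) in strongly polynomial time, for all $\gamma$ at once (Section 3);
2. for $p=2$ and $\boldsymbol\Sigma=\operatorname{diag}(\boldsymbol s)+\rho\boldsymbol\mu\boldsymbol\mu^\intercal$, we show that the problem is strongly polynomial if $\rho\gamma^2\le1$ and NP-hard otherwise (Section 4.1);
3. for general $\boldsymbol\Sigma$, we prove strong NP-hardness for every $p\ge1$, which for $p=1$ answers a question of [14] (Section 4.2);
4. we show that our bound on the number of schedules is exact for one machine, and has the right order for every fixed $m$ (Section 5.1);
5. we obtain a strongly polynomial algorithm for $\beta$-robust flow time scheduling with independent normal jobs, provided that the target is at least the minimum expected flow time (Section 5.2).

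Section 2 reviews related work, and Section 6 concludes.

*Notation.* Vectors and matrices are bold. The bracket $[\,\cdot\,]$ equals one if the enclosed statement holds and zero otherwise. Running times count arithmetic operations and comparisons. All numbers that occur have polynomial encoding length.

## 2. Related work

### 2.1. Mean and variance of the total flow time

De et al. [8] studied job sequences that are efficient with respect to the expectation and variance of the flow time. Daniels and Carrillo [7] introduced $\beta$-robust scheduling, which maximizes the probability of meeting a flow time target. Zhang et al. [16] solve distributionally robust variants by a parametric search over assignment problems. The exact algorithm of Chang et al. [6] for independent jobs and $p=2$ is known to terminate, but [14] notes that no time bound was given. The pseudopolynomial bound of [14] rests on the non-linear matching algorithm of Berstein and Onn [2]. For $p=2$, a fully polynomial approximation scheme follows from the general results of Nikolova [13]. To our knowledge, no exact polynomial algorithm was known for any $p\ge2$.

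### 2.2. Parametric assignment problems

It is standard to minimize a concave function of two linear objectives by enumerating the breakpoints of a parametric linear problem; see [13, 16]. We use the enumeration method of Eisner and Severance [9]. The obstacle is that general parametric assignment problems can have superpolynomially many breakpoints, as follows from Carstensen's construction [5]; see [12, Section 4.6].

Our main new step is to show that here the optimal schedule moves monotonically in the Bruhat order as the parameter grows. The inversion count and the rank function used below are classical tools for this order [3]. Lemma 1 is an elementary form of the planarity of least-squares assignments, which is known through power diagrams [1]; see also [4]. We prove the facts about both that we need.

## 3. Solving methods for $\ell_p$ norm formulations with independent jobs

Throughout this section, $p\ge2$ is a fixed integer. The case $p=1$ is solved by sorting [14].

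### 3.1. Reformulation as a parametric assignment problem

Define

$$
X(\boldsymbol\pi)=\sum_j\mu_j\pi_j,\qquad Y(\boldsymbol\pi)=\sum_js_j\pi_j^p,\qquad
Q=\operatorname{conv}\{(X(\boldsymbol\pi),Y(\boldsymbol\pi)):\boldsymbol\pi\in\boldsymbol\Pi\}+\mathbb R_+^2 .
$$

Let $V_0,\dots,V_B$ be the vertices of $Q$, ordered by increasing $X$ and hence by decreasing $Y$. An *extreme list* contains one schedule for each vertex. The objective $X+\gamma Y^{1/p}$ is concave and non-decreasing, so it attains its minimum over $Q$ at a vertex. Hence an extreme list contains an optimum of (1.1) for every $\gamma\ge0$.

For $\lambda>0$, a schedule is *$\lambda$-optimal* if it minimizes $X+\lambda Y$. This is an assignment problem with costs

$$
c_j(l)=\mu_jl+\lambda s_jl^p .
$$

Each edge $V_{b-1}V_b$ is the optimal face for exactly one $\lambda>0$, called a *breakpoint*.

**Proposition 1.** *Let $p\ge2$ be a fixed integer and let the jobs be independent.*

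*(a) We have $B\le\frac12\big(n^2-\sum_lm_l^2\big)\le\binom n2$.*

*(b) An extreme list can be computed in time $O((B+1)n^2\log n)$. Consequently, DR-PTFT$(\ell_p)$ is solvable in strongly polynomial time $O(n^4\log n)$.*

*(c) If all $\mu_j,s_j$ are integers in $[0,U]$, where $U\ge1$, then a set of at most $\binom n2+1$ schedules containing an extreme list can be computed in time $O(n^3\log n\log(nU))$.*

**Example 1.** Let $m=1$, $p=2$, $\boldsymbol\mu=(12,2,3)$ and $\boldsymbol s=(0,3,2)$. The vertices are $(24,35)$, $(25,30)$ and $(44,11)$, attained by $\boldsymbol\pi=(1,3,2)$, $(1,2,3)$ and $(3,1,2)$. At the breakpoint $\lambda=1$ all three jobs move. Thus breakpoints cannot be counted by looking at pairs of jobs alone. Observe that the job with the smallest variance moves against the other two. We show next that this is a general rule.

### 3.2. Structure of optimal schedules

Fix $\lambda>0$, a finite set of positions, and a real *price* $v_l$ for each of them. Job $j$ is *tight* at $l$ if $l$ minimizes $c_j(l)+v_l$. The sum of the prices paid is the same in all schedules, so a schedule with every job tight at its position is $\lambda$-optimal. By linear programming duality, there are prices for which every $\lambda$-optimal schedule has this property.

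Two jobs are *twins* if they have the same pair $(\mu_j,s_j)$. Twins are tight at the same positions.

**Lemma 1.** *Let $j$ be tight at $k$ and $l$, and let $i$ be tight at $r$, where $k<r<l$.*

*(i) Either $s_i>s_j$, or $i$ and $j$ are twins.*

*(ii) If $i$ is also tight at a position outside $[k,l]$, then $i$ and $j$ are twins.*

*Proof.* Let $d(x)=(\mu_i-\mu_j)x+\lambda(s_i-s_j)x^p$. Adding the tightness inequalities of the two jobs gives $d(r)\le d(k)$ and $d(r)\le d(l)$. If $s_i<s_j$, then $d$ is strictly concave, which is impossible. If $s_i=s_j$, then $d$ is linear and must be constant, so $\mu_i=\mu_j$. This proves (i).

In (ii), $k$ or $l$ lies strictly between two tight positions of $i$. So (i) also applies with the jobs exchanged, and they must be twins. □

A step between two positions *passes over* the positions strictly between them.

**Lemma 2.** *Let $l_0,\dots,l_r$ be distinct positions with $l_0<l_r$. Let $j_1,\dots,j_r$ be distinct jobs, no two of them twins, with $j_h$ tight at $l_{h-1}$ and $l_h$. If no step $l_{h-1}l_h$ passes over $l_0$ or $l_r$, then $l_0<l_1<\dots<l_r$.*

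*Proof.* A position below $l_0$ would force a later step over $l_0$. A position above $l_r$ would force an earlier step over $l_r$. So all positions lie in $[l_0,l_r]$.

Suppose that $l_{h+1}<l_h$ is the first descent. Then $l_{g-1}<l_{h+1}<l_g$ for some $g\le h$. The sequence ends at $l_r>l_g$ and never returns to $l_{g-1}$ or $l_g$. Hence a later step leads from the interior of $[l_{g-1},l_g]$ to its complement. By Lemma 1(ii), the job of this step is a twin of $j_g$, a contradiction. □

A *reducing swap* exchanges the positions of two jobs $i,j$ with $s_i<s_j$ and $\pi_i<\pi_j$. It strictly decreases $Y$. Define

$$
\operatorname{inv}(\boldsymbol\pi)=|\{(i,j):s_i<s_j,\ \pi_i>\pi_j\}| .
$$

This number does not change when twins are exchanged. Write $u=\pi_i$ and $w=\pi_j$. Counting the pairs that contain $i$ or $j$ shows that a reducing swap increases $\operatorname{inv}$ by

$$
1+\sum_{h\ne i,j}\Big([s_i<s_h\le s_j]\,[u\le\pi_h<w]+[s_i\le s_h<s_j]\,[u<\pi_h\le w]\Big)\ \ge 1. \tag{3.1}
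$$

**Lemma 3.** *Let $\boldsymbol\pi$ and $\boldsymbol\pi'$ be $\lambda$-optimal, and let $\boldsymbol\pi'$ have the smallest $Y$ among all $\lambda$-optimal schedules. Then, up to exchanging twins, $\boldsymbol\pi'$ is obtained from $\boldsymbol\pi$ by a sequence of reducing swaps.*

*Proof.* Take prices for which both schedules are tight. For a class $C$ of twins, let $N(C,l)$ and $N'(C,l)$ count its jobs at position $l$ in $\boldsymbol\pi$ and $\boldsymbol\pi'$. We use induction on $\sum_{C,l}|N(C,l)-N'(C,l)|$. There is nothing to prove if $N=N'$.

Draw an arc $l\to C$ if $N(C,l)>N'(C,l)$, and an arc $C\to l$ if $N(C,l)<N'(C,l)$. The two arrays have the same row and column sums, so this graph contains a simple directed cycle. The cycle describes a cyclic move of pairwise non-twin jobs through distinct positions. Each of these jobs is tight at both its old and its new position.

Applying the move to $\boldsymbol\pi$ gives a $\lambda$-optimal schedule closer to $\boldsymbol\pi'$. Applying its reverse to $\boldsymbol\pi'$ also gives a $\lambda$-optimal schedule. By the choice of $\boldsymbol\pi'$, the move therefore does not increase $Y$. It remains to write the move as a sequence of reducing swaps.

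Let $i$ be a job of the cycle with the smallest $s_i$, and let $k<l$ be its two positions. By Lemma 1(i), no other job of the cycle passes over $k$ or $l$. By Lemma 2, the rest of the cycle, read from $k$ to $l$, has the form $k=l_0<l_1<\dots<l_r=l$. Let $j_h$ be the job joining $l_{h-1}$ and $l_h$.

We have $s_{j_h}>s_i$ for all $h$. For $r\ge2$, this is Lemma 1(i), because $j_h$ is tight at a position strictly between $k$ and $l$. For $r=1$, the function $c_{j_1}-c_i$ takes equal values at $k$ and $l$, so $s_{j_1}=s_i$ would make the jobs twins.

If $i$ moves from $k$ to $l$, the move consists of the reducing swaps of $i$ with $j_1,\dots,j_r$, in this order. The opposite orientation strictly increases $Y$, which we have excluded. □

*Proof of Proposition 1(a).* Let $\boldsymbol\pi^0,\dots,\boldsymbol\pi^B$ be an extreme list. Apply Lemma 3 to $\boldsymbol\pi^{b-1}$ and $\boldsymbol\pi^b$ at the breakpoint between them. Their values of $Y$ differ, so at least one swap occurs. By (3.1),

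$$
0\le\operatorname{inv}(\boldsymbol\pi^0)<\operatorname{inv}(\boldsymbol\pi^1)<\dots<\operatorname{inv}(\boldsymbol\pi^B).
$$

The last number is at most the number of pairs of jobs at different positions, which is $\frac12(n^2-\sum_lm_l^2)$. □

### 3.3. Solving a single assignment problem

The same structure allows us to improve on the cubic time of the Hungarian method.

**Lemma 4.** *For any $\lambda>0$, an optimal assignment of $n$ jobs to any multiset of $n$ positions, with costs $c_j(l)$, can be found in time $O(n^2\log n)$.*

*Proof.* Regard the multiset as *slots* $1,\dots,n$ with positions $x_1\le\dots\le x_n$. Sort the jobs by non-increasing $s_j$. In stage $t$, we start from an optimal assignment of the first $t-1$ jobs to the first $t-1$ slots. We add slot $t$ and the next job $i$. It suffices to carry out a stage in time $O(n\log n)$.

First rearrange the jobs within each position so that $s_j$ is non-decreasing in the slot index. Let $j(q)$ be the job in slot $q<t$. A *push* from $q$ is a sequence $q=q_0<\dots<q_r=t$, in which each job $j(q_{h-1})$ moves to slot $q_h$. Its cost is the resulting change in total cost. The push is *regular* if $s_{j(q')}\ge s_{j(q_{h-1})}$ whenever $q_{h-1}<q'<q_h$.

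*Step 1: some optimal assignment is obtained by a regular push from a slot $q$, followed by placing $i$ in $q$.*

Form a directed graph on the positions of the first $t$ slots. Each assigned job $j$ at position $k$ gives arcs $k\to l$ of length $c_j(l)-c_j(k)$. By optimality, there is no negative cycle. Let $v_l$ be the distance from $l$ to $x_t$. With these prices, every assigned job is tight at its position. The job of an arc on a shortest path to $x_t$ is tight at both ends of the arc.

Choose a position $l_0$ at which $i$ is tight, together with a shortest path from $l_0$ to $x_t$, so that the number of arcs is as small as possible. Moving the jobs along the path and placing $i$ at $l_0$ leaves every job tight. The result is therefore optimal.

The positions on the path are distinct. No two of the jobs involved, including $i$, are twins, since otherwise the path could be shortened. Job $i$ has the smallest $s$-value, so by Lemma 1(i) no step passes over $l_0$. No step passes over the largest position $x_t$ either. By Lemma 2, the path is increasing.

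To turn the path into a push, let each moving job enter the first slot of its new position. Shift the jobs of that position by one slot, at no cost, up to the slot vacated next, or up to slot $t$. A moving job $j$ skips only later slots of its own position and slots of positions that it passes over. These hold jobs with $s$-value at least $s_j$, by the initial rearrangement and Lemma 1(i). So the push is regular.

*Step 2: computing the pushes.*

For $q=t,\dots,1$, we find a push from $q$ whose cost $P(q)$ is at most the cost of every regular push from $q$. We start with $P(t)=0$. For a pair $z=(\mu,s)$, put

$$
g_z(r)=\mu x_r+\lambda s x_r^p+P(r).
$$

Consider three slots with $x_{r^-}\le x_r<x_{r^+}$, and write $x_r=\theta x_{r^-}+(1-\theta)x_{r^+}$. The quantity

$$
\Delta(s)=g_z(r)-\theta g_z(r^-)-(1-\theta)g_z(r^+)
$$

does not depend on $\mu$. It is affine and non-increasing in $s$, and strictly decreasing if $x_{r^-}<x_r$. Hence

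$$
\Delta(s)\ge0\ \Longrightarrow\ g_{z'}(r)\ge\min\{g_{z'}(r^-),g_{z'}(r^+)\}\quad\text{for all }z'=(\mu',s')\text{ with }s'\le s. \tag{3.2}
$$

We maintain a linked list of *live* slots with strictly increasing positions, initially just $t$. The *key* of an interior live slot is the zero of $\Delta$ for that slot and its two neighbours. The keys are stored in a heap and updated whenever neighbours change. Slot $q$, whose job has the pair $z=(\mu,s)$, is processed as follows.

1. While some key is at least $s$, delete its slot. The remaining points $(x_r,g_z(r))$ then form a strictly convex chain.
2. Scan the list from the front to the first minimizer $r^*$ of $g_z$. Set $P(q)=g_z(r^*)-c_{j(q)}(x_q)$, and record the move $q\to r^*$.
3. Delete the slots before $r^*$ and insert $q$ at the front. If $x_q=x_{r^*}$, delete $r^*$ as well.

Each deletion in item 1 satisfies (3.2). Each slot $r$ before $r^*$ satisfies (3.2) with $r^-=q$ and $r^+=r^*$, because $g_z(r)\ge g_z(r^*)=g_z(q)$. If $x_q=x_{r^*}$, then $P(q)=P(r^*)$, so $q$ replaces $r^*$ without loss.

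Let $G_q(z')$ be the minimum of $g_{z'}$ over the live slots after $q$ is processed. We have shown that

$$
G_q(z')\le g_{z'}(q)\ \text{ for all } z',\qquad G_q(z')\le G_{q+1}(z')\ \text{ if }s'\le s_{j(q)} .
$$

Now let $q\to r$ be the first move of a regular push, and let $z$ be the pair of $j(q)$. Regularity gives

$$
g_z(r^*)=G_{q+1}(z)\le G_{q+2}(z)\le\dots\le G_r(z)\le g_z(r).
$$

Thus $P(q)\le c_{j(q)}(x_r)-c_{j(q)}(x_q)+P(r)$, and the required bound on $P(q)$ follows by induction.

Finally, choose $q$ minimizing $c_i(x_q)+P(q)$. The corresponding assignment is feasible, and it is optimal by Step 1.

Each slot is inserted once and deleted at most once, and the scans are charged to the deletions. So a stage takes time $O(n\log n)$. Each $P(q)$ is a signed sum of $O(n)$ costs. Each key is computed from three such sums and three positions. Hence all numbers have polynomial length. □

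### 3.4. The strongly polynomial algorithm

*Proof of Proposition 1(b).* Fill the positions $1,2,\dots$ with the jobs in lexicographically non-increasing order of $(\mu_j,s_j)$. This gives $V_0$. The order of $(s_j,\mu_j)$ gives $V_B$. If these points coincide, we are done.

Otherwise, we follow [9]. Let $V,W$ be two consecutive points among those found so far on the boundary of $Q$. Compute the $\lambda>0$ at which they have equal cost, and apply Lemma 4. If the optimum equals their cost, the segment $VW$ lies on the boundary and is finished. If not, the whole optimal face lies strictly between $V$ and $W$ along the boundary. Add the returned point and recurse on both sides.

A newly returned point lies on an optimal face that contains no earlier point. Hence we find each vertex once, and at most one interior point of each edge. There are therefore $O(B+1)$ calls of Lemma 4. The finished segments cover the boundary from $V_0$ to $V_B$, so discarding the non-vertices leaves an extreme list. Every $\lambda$ is a ratio of differences of values of $X$ and $Y$, and so has polynomial length.

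For a given $\gamma$, it remains to compare $B+1$ numbers of the form $X+\gamma Y^{1/p}$. For fixed $p$, one comparison is a fixed semialgebraic condition on five rational numbers. By quantifier elimination over the reals [15], it is decided exactly with $O(1)$ arithmetic operations and sign tests. □

**Remark 1.** The proofs of (a) and (b) use only that positions are positive numbers with prescribed multiplicities. They therefore cover uniform machines as well. There, the $k$-th job from the end on a machine of speed $\nu$ has coefficient $k/\nu$, and one takes the $n$ smallest coefficients as positions.

### 3.5. A faster algorithm for integer data

The idea is that two schedules with similar inversion counts leave only a few jobs to be rescheduled.

*Proof of Proposition 1(c).* Put $H=n^{p+1}U$, so that $X$ and $Y$ are integers in $[0,H]$.

*Removing ties.* Each vertex $V$ is the unique minimizer over $Q$ of $\alpha_1X+\alpha_2Y$ for some positive integers $\alpha_1,\alpha_2\le2H$. To see this, add the integer normals of the two boundary pieces that meet at $V$. Replace $s_j$ by $Ms_j+j$, where $M=2Hn^{p+2}+1$, and denote the new second objective by $Y'$. Then

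$$
M\alpha_1X+\alpha_2Y'=M(\alpha_1X+\alpha_2Y)+\alpha_2\sum_jj\pi_j^p ,
$$

and the last term lies in $[0,M)$. So every minimizer of the left side attains $V$. Consequently, an extreme list of the new instance contains one of the old instance. The value of $\log(nU)$ grows by a constant factor.

We may thus assume that $s_1<\dots<s_n$, with $U$ and $H$ updated. By Lemma 3, the $\lambda$-optimal schedule $\boldsymbol\pi^\lambda$ is now unique unless $\lambda$ is a breakpoint. Moreover, for non-breakpoints $\lambda<\lambda'$, reducing swaps lead from $\boldsymbol\pi^\lambda$ to $\boldsymbol\pi^{\lambda'}$.

*Bisection.* Breakpoints are ratios of integers in $[1,H]$. They lie in $[1/H,H]$ and are at least $H^{-2}$ apart. Let $D$ be the least power of two exceeding $2H^2$, and use the odd multiples of $1/D$ in $(0,H+1)$ as a grid. No grid point is a breakpoint, all breakpoints lie within the range of the grid, and each cell contains at most one.

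Solve the problem at both ends of the grid. Whenever an interval has an interior grid point and different schedules $\boldsymbol\pi,\boldsymbol\pi'$ at its ends, solve at a middle grid point and recurse. This finds every vertex, and the recursion has depth $O(\log H)$.

Give such an interval the weight $d=\operatorname{inv}(\boldsymbol\pi')-\operatorname{inv}(\boldsymbol\pi)\ge1$. The weights at one depth sum to at most $\binom n2$. It therefore suffices to solve the middle problem in time $O(nd\log n)$.

*Shrinking the middle problem.* Let $R_{\boldsymbol\pi}(h,l)=|\{g\ge h:\pi_g\le l\}|$. Consider a reducing swap of jobs $i<j$ at positions $u<w$. It increases by one the entries with $i<h\le j$ and $u\le l<w$, and changes no others. Furthermore,

$$
[\pi_h=l]=R_{\boldsymbol\pi}(h,l)-R_{\boldsymbol\pi}(h+1,l)-R_{\boldsymbol\pi}(h,l-1)+R_{\boldsymbol\pi}(h+1,l-1).
$$

Call job $h$ *settled* if these four entries, for $l=\pi_h$, are the same for $\boldsymbol\pi$ and $\boldsymbol\pi'$. The array of the middle schedule lies entrywise between $R_{\boldsymbol\pi}$ and $R_{\boldsymbol\pi'}$. So every settled job keeps its position in the middle schedule. The settled jobs are found in time $O(n\log n)$ by sweeping over $h$ with a balanced counting tree.

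Fix a sequence of reducing swaps from $\boldsymbol\pi$ to $\boldsymbol\pi'$. Charge each unsettled job $h$ to the first swap that changes one of its four entries. Just before this swap, $h$ is still at $\pi_h$, and we have $i\le h\le j$ and $u\le\pi_h\le w$. Hence $h$ is one of the two swapped jobs, or it contributes at least one to the sum in (3.1). Each swap is thus charged at most twice its increase of $\operatorname{inv}$, and there are at most $2d$ unsettled jobs.

Apply Lemma 4 to the unsettled jobs and the slots that they occupy in $\boldsymbol\pi$. This takes time $O(\min\{n,2d\}^2\log n)=O(nd\log n)$. □

## 4. Complexity with dependent jobs

### 4.1. A common random factor

Suppose that independent durations are all multiplied by a further independent random factor with mean one and variance $\rho$. Such a factor may model a slowdown of the whole system. The covariance matrix then has the form

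$$
\boldsymbol\Sigma=\operatorname{diag}(\boldsymbol s)+\rho\,\boldsymbol\mu\boldsymbol\mu^\intercal,\qquad\boldsymbol s\ge\mathbf0,\quad\rho\ge0. \tag{4.1}
$$

For $p=2$, the objective becomes $\Psi(X,Y)=X+\gamma\sqrt{Y+\rho X^2}$.

**Proposition 2.** *Consider DR-PTFT$(\ell_2)$ with covariance (4.1), given by rational $\boldsymbol\mu,\boldsymbol s,\rho$.*

*(a) If $\rho\gamma^2\le1$, it is solvable in strongly polynomial time $O(n^4\log n)$.*

*(b) For all fixed rational $\rho,\gamma>0$ with $\rho\gamma^2>1$, it is NP-hard, even for $m=1$.*

*Proof.* (a) Let $t$ be the minimum of $\Psi$ over the vertices of $Q$, and put $X_t=t/(1+\gamma\sqrt\rho)$. Define $\psi(X)=(t-X)^2-\rho\gamma^2X^2$ on $[0,X_t]$, and $\psi(X)=0$ for $X\ge X_t$. Since $\rho\gamma^2\le1$, the function $\psi$ is convex and non-increasing.

On $\mathbb R_+^2$, the inequality $\Psi\ge t$ is equivalent to $\gamma^2Y\ge\psi(X)$. This region is convex, is closed under increasing either coordinate, and contains the vertices of $Q$. So it contains $Q$, and the best schedule of an extreme list is optimal. We compute the list and compare its members as in Proposition 1(b).

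(b) We reduce from SUBSET SUM [10], with positive integers $b_1,\dots,b_N$ and target $b$. Put $W=4N\max_ib_i$. For each $i$, create two jobs with preliminary pairs $(\mu,s)$ equal to

$$
\big(W(N+1-i)+b_i,\ 0\big)\qquad\text{and}\qquad\Big(W(N+1-i),\ \frac{b_i}{4i-1}\Big).
$$

Let $X,Y$ refer to these data, and let $C$ be the minimum of $X+Y$.

Moving a job from $l$ to $l+1$ increases its contribution to $X+Y$ by $\mu_j+(2l+1)s_j$. For both jobs of pair $i$, this number lies in $[W(N+1-i),W(N+2-i))$, and the two numbers agree at $l=2i-1$. By adjacent exchanges, $X+Y=C$ holds exactly when every pair $i$ occupies the positions $2i-1$ and $2i$, in either order. On these schedules $X=X^0+\sum_{i\in I}b_i$, where $X^0$ is a constant and $I$ is the set of pairs whose first job is at $2i$.

Put $X^*=X^0+b$. The SUBSET SUM instance is solvable if and only if some schedule has $X=X^*$ and $X+Y=C$.

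Let $\Lambda=\sum_{l=1}^{2N}l^2$. For a positive integer $S$, define

$$
\kappa=\frac{2S}{\gamma}+2\rho X^*,\qquad
\delta=\frac{S^2-\rho(X^*)^2-\kappa(C-X^*)}{\Lambda}.
$$

The number $\delta$ is a quadratic function of $S$ with positive leading coefficient. So we can compute an $S$ of polynomial length for which $\delta>0$. The final instance keeps the means and replaces $s_j$ by $\kappa s_j+\delta$.

For any schedule, write $X=X^*+\xi$ and $X+Y=C+\eta$, where $\eta\ge0$. Its variance in the final instance is

$$
\kappa Y+\delta\Lambda+\rho X^2=(S-\xi/\gamma)^2+(\rho-\gamma^{-2})\xi^2+\kappa\eta .
$$

Hence its objective is at least $X^*+\xi+\gamma|S-\xi/\gamma|\ge X^*+\gamma S$. Since $\rho>\gamma^{-2}$, equality holds throughout exactly when $\xi=\eta=0$. So the optimum equals $X^*+\gamma S$ if and only if the SUBSET SUM instance is solvable. □

All covariances in this reduction are positive. For $\ell_1$, the problem is polynomial whenever $\boldsymbol\Sigma^{1/2}$ is entrywise non-negative [14]. For $\ell_2$, positive correlations already cause hardness.

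### 4.2. General covariance matrices

**Proposition 3.** *For every $p\ge1$, DR-PTFT$(\ell_p)$ is strongly NP-hard, even for $m=1$, $\boldsymbol\mu=\mathbf1$, $\gamma=1$ and an explicitly given integer matrix $\boldsymbol\Sigma^{1/2}$.*

*Proof.* We reduce from EXACT COVER BY 3-SETS [10], with sets $T_1,\dots,T_N$. Take $n=2N$ jobs and consider the equations

$$
\pi_{2i-1}+\pi_{2i}=4i-1\quad(1\le i\le N),\qquad
\sum_{i:\,e\in T_i}(\pi_{2i}-2i+1)=1\quad\text{for each element }e .
$$

By induction on $i$, the first group holds exactly when $\{\pi_{2i-1},\pi_{2i}\}=\{2i-1,2i\}$ for all $i$. The numbers $\pi_{2i}-2i+1$ are then arbitrary bits. The second group says that these bits select an exact cover.

Every schedule satisfies $\mathbf1^\intercal\boldsymbol\pi=L$, where $L=N(2N+1)$. So each equation $\boldsymbol a^\intercal\boldsymbol\pi=c$ can be rewritten as $(L\boldsymbol a-c\mathbf1)^\intercal\boldsymbol\pi=0$. Collect these rows in a matrix $\boldsymbol A$, and set $\boldsymbol\Sigma^{1/2}=\boldsymbol A^\intercal\boldsymbol A$. This matrix is positive semidefinite and has polynomially bounded integer entries.

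The objective is $L+\|\boldsymbol A^\intercal\boldsymbol A\boldsymbol\pi\|_p$. It equals $L$ if and only if $\boldsymbol A\boldsymbol\pi=\mathbf0$. □

## 5. Multi-objective optimization perspective

### 5.1. Size of the trade-off curve

In [14], the trade-off between quality and robustness is explored by sampling the weight of the norm. For independent jobs, Proposition 1 covers all weights at once. A list with this property cannot be shorter in general.

**Proposition 4.** *For all $n$, $m$ and integers $p\ge2$, there is an instance with independent jobs in which at least $1+m\binom K2$ different schedules are each the unique optimum of (1.1) for some $\gamma$. For $m=1$, this number is $\binom n2+1$.*

*Proof.* Assume $K\ge2$, and let $\tau_l=(l+1)^p-l^p$. Up to an additive constant,

$$
X+\lambda Y=\sum_{l<K}\ \sum_{j:\,\pi_j>l}(\mu_j+\lambda\tau_ls_j). \tag{5.1}
$$

Choose an integer $D>4\tau_{K-1}/\tau_1$, and set $\mu_j=D^{n(n-j)}$ and $s_j=D^j$. For $i<j$, the lines $\mu_i+ts_i$ and $\mu_j+ts_j$ cross at a value of $t$ within a factor of two of $D^{n(n-i)-j}$. These exponents are distinct. So consecutive crossing values differ by a factor larger than $\tau_{K-1}/\tau_1$.

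The crossings divide $(0,\infty)$ into open intervals, and each of them contains $[\lambda\tau_1,\lambda\tau_{K-1}]$ for some $\lambda$. For this $\lambda$, all inner sums in (5.1) rank the jobs in the same order. Filling the positions in decreasing order of $\mu_j+ts_j$ then gives the unique $\lambda$-optimal schedule.

For small $t$, this order is $1,\dots,n$. As $t$ grows, the jobs $i=n-1,\dots,1$ travel in turn from place $i$ to place $n$. Job $i$ changes its position $K-\lceil i/m\rceil$ times, each time by a reducing swap. This produces $1+m\binom K2$ different schedules.

Finally, add the same large constant to every $s_j$. This adds a constant $Z$ to $Y$. With $\gamma=\lambda pZ^{1-1/p}$,

$$
X+\gamma\big((Y+Z)^{1/p}-Z^{1/p}\big)\longrightarrow X+\lambda Y\qquad\text{as } Z\to\infty.
$$

For large $Z$, each of the schedules is therefore the unique optimum of (1.1) for some $\gamma$. The inequalities involved are strict, so $\sigma_j$ and $\gamma$ may be taken rational. □

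### 5.2. Probability of meeting a target

For independent normal processing times with positive variances, take $p=2$. The probability that the total flow time is at most $T$ is an increasing function of $(T-X)/\sqrt Y$. Maximizing it is the $\beta$-robust problem of [7].

**Corollary.** *If $T\ge\min_{\boldsymbol\pi}X(\boldsymbol\pi)$, this $\beta$-robust problem on identical parallel machines is solvable in strongly polynomial time $O(n^4\log n)$.*

*Proof.* Let $z\ge0$ be the largest value of $(T-X)/\sqrt Y$. Then $X+z\sqrt Y\ge T$ for all schedules, with equality exactly for the maximizers. An extreme list contains a minimizer of $X+z\sqrt Y$, and hence a maximizer of the ratio. We select it by comparing the ratios over the list. □

This problem is commonly described as NP-hard, following [7]. Unless P = NP, any such hardness must come from targets that no schedule meets with probability at least $1/2$.

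## 6. Conclusion

For independent jobs and every fixed integer $p$, DR-PTFT$(\ell_p)$ is solvable in strongly polynomial time. This includes the original $\ell_2$ model of [6]. The reason is that each breakpoint of the associated assignment problem increases an inversion count, which is at most $\binom n2$. For $p=2$, tractability extends to a common random factor exactly up to $\rho\gamma^2=1$, unless P = NP. With general covariances, even the $\ell_1$ formulation is strongly NP-hard.

Our results are theoretical, and we have not compared running times experimentally. We leave open whether the bound in Proposition 1(c) can be made independent of $U$, and whether a single value of $\gamma$ can be handled faster than the whole curve.
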